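# Trust the Leader, but Verify: The Exact Price of Hannan Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

With full information, the FlipFlop algorithm combines bounded regret on i.i.d. data with sublinear regret on all data. With bandit or other partial feedback, algorithms that have logarithmic regret on i.i.d. data are known to withstand adaptive adversaries only in the weak sense of pseudo-regret. We determine what it costs to control the regret itself, including the leading constant, in every finite game with observable loss differences.

Hannan consistency turns out to be incompatible with logarithmic regret, even for two-armed bandits. The least regret that a Hannan consistent strategy can have on i.i.d. data from $\nu$ is $(C(\nu)+o(1))\ln T\ln\ln T$. Here $C(\nu)$ is the value of an explicit convex program, which differs from that of Graves and Lai. The same constant governs stronger guarantees. Worst-case expected regret $O(T^\beta)$ costs $\frac{1-\beta}{2}C(\nu)\ln^2T$, and regret $O(T^\beta)$ with failure probability $O(T^{-\gamma})$ costs $\frac{\gamma}{2\beta}C(\nu)\ln^2T$.

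The lower bounds use an adversary whose feedback is distributed exactly as under $\nu$. Each is matched, for all nondegenerate $\nu$ at once, by a strategy that follows the leader, audits it at random times, and calls on an arbitrary hedging strategy when the audits keep failing.

## 1. Introduction

There are two classical standards for sequential decision making. Hannan (1957) asks that the regret per round vanish almost surely, whatever the data. Lai and Robbins (1985) ask for logarithmic regret when the data are i.i.d. For full information, De Rooij, Van Erven, Grünwald and Koolen (2014) showed that one need not choose between easy and hard data. Their FlipFlop algorithm stays within a constant factor of the regret of Follow-the-Leader, and has regret $O(\sqrt T)$ on every sequence.

We ask what remains of this under arbitrary feedback. A learner who follows the leader may then fail to notice that it has been overtaken, and she has to pay to find out. We determine exactly how much. We begin with the setting and the results, and then compare them with earlier work.

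### 1.1 Overview

A *game* has $K\ge2$ actions, a finite set of outcomes and a finite set of signals. In round $t$, Learner chooses an action $a_t$ and Nature simultaneously chooses an outcome $z_t$. Learner suffers loss $\ell(a_t,z_t)\in[0,1]$ and observes only a signal $\sigma_t\sim S(\cdot\mid a_t,z_t)$. The functions $\ell$ and $S$ are known, and the horizon is not. Both players may randomise privately, and Nature may react to all past actions, outcomes and signals. The *regret* is
$$
\mathcal R_T=H_T-\min_bL_{T,b},\qquad H_T=\sum_{t\le T}\ell(a_t,z_t),\qquad L_{T,b}=\sum_{t\le T}\ell(b,z_t).
$$

For a distribution $\mu$ on outcomes, let $\ell(a,\mu)$ be the mean loss of action $a$, and let $\mu^a$ be the distribution of its signal. We assume throughout that the game is *observable*: each difference $\ell(b,\mu)-\ell(a,\mu)$ is a linear function of $(\mu^1,\dots,\mu^K)$. This covers the finite versions of prediction with expert advice, bandits, semi-bandits, observable feedback graphs, label-efficient prediction and dynamic pricing.

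We consider three worst-case guarantees, each with an associated rate $F(T)$. The constants in (E) and (P) may not depend on Nature's strategy.

| | Guarantee against every Nature | $F(T)$ |
|---|---|---|
| (H) | $\limsup_T\mathcal R_T/T\le0$ almost surely (Hannan consistency) | $\ln T\,\ln\ln T$ |
| (E) | $\mathbb E\,\mathcal R_T\le O(T^\beta)$, where $0<\beta<1$ | $\frac{1-\beta}{2}\ln^2T$ |
| (P) | $\mathbb P(\mathcal R_T>cT^\beta)=O(T^{-\gamma})$ for some $c>0$, where $\frac12\le\beta<1$ and $\gamma>0$ | $\frac{\gamma}{2\beta}\ln^2T$ |

Our main result, Theorem 13, says that under each guarantee the optimal regret on i.i.d. outcomes from $\nu$ is
$$
(C(\nu)+o(1))\,F(T),
$$
with the same constant $C(\nu)$ in all three cases. The lower bound applies to every strategy that has the guarantee. If any such strategy exists, then a single one attains the bound for all nondegenerate $\nu$.

The form of the answer can be understood as follows. Nature may secretly improve a neglected action so that it overtakes the leader by some time $t$. Learner does not know $t$, so she spreads her exploration evenly on a logarithmic time scale. What Nature does at time $ut$ therefore counts with weight $du$ towards the regret, but with weight $du/u$ towards detection. The constant $C(\nu)$ is the cost of making every such attack visible. The factor $\ln\ln T$ appears because Nature can try once per time scale, so Hannan consistency requires the success probabilities to be summable over scales.

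This account leaves two difficulties. First, Learner might detect the failed attempts and become more careful in response, at no cost on i.i.d. data. We show that Nature can hide its attempts perfectly. Second, the cheapest sufficient tests raise false alarms too often for Learner to restart after each one. We handle this with a credit system in which an alarm only halves her credit.

### 1.2 Related Work

For full information, FlipFlop was followed by methods that compete with many learning rates (Koolen, Van Erven and Grünwald, 2014) and by a reduction that combines Follow-the-Leader with any hedging strategy (Banerjee, Bhatt and Yu, 2024).

With partial feedback, optimal constants for purely stochastic data are due to Lai and Robbins (1985), Graves and Lai (1997), and Komiyama, Honda and Nakagawa (2015). Hannan consistent strategies are given by Auer et al. (2002) for bandits and by Cesa-Bianchi, Lugosi and Stoltz (2006) for partial monitoring.

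Three papers are closest to ours. Bubeck and Slivkins (2012) combine a high-probability adversarial bound for bandits with stochastic regret of order $\ln^2T$, by testing the stochastic model and switching when a test fails. Auer and Chiang (2016) prove that the exponent 2 cannot be lowered if the failure probability is polynomially small, or if the expected regret against adaptive adversaries is polynomially sublinear. Their proof improves a rarely sampled arm during a quiet period, as ours does. Lee et al. (2021) extend both directions to linear bandits, with an upper bound of the order of the Graves–Lai constant times $\ln^2T$. These results do not identify the leading constant. To our knowledge, the optimal order under Hannan consistency was also unknown.

Logarithmic stochastic regret is possible if one only bounds the *pseudo-regret* $\max_b\mathbb E[H_T-L_{T,b}]$ in the worst case (Auer and Chiang, 2016; Wei and Luo, 2018; Zimmert and Seldin, 2021; Tsuchiya, Ito and Honda, 2023). Dann, Wei and Zimmert (2023) give a general reduction of this kind, and Riou and Honda (2027) compute the exact constant of two-armed Tsallis-INF. Our lower bound implies that Tsallis-INF is not Hannan consistent.

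We borrow several ideas. Paying for delayed detection with earlier negative regret occurs in Auer and Chiang (2016) and Lee et al. (2021). Splitting a distribution according to a hidden state, while tracking the opponent's posterior, is familiar from Aumann and Maschler (1995). Summable error probabilities over geometric time scales go back at least to Darling and Robbins (1967).

### 1.3 Outline

Section 2 defines $C(\nu)$ and proves the lower bounds. Section 3 constructs the matching strategy and ends with the main theorem. Section 4 works out the constant for bandits, and Section 5 discusses limitations and open questions. Two elementary lemmas are proved in the appendices.

## 2. The Price of Vigilance

Let $\nu$ be a distribution with full support and a unique optimal action $a^*$. Write
$$
\Delta_b(\mu)=\ell(b,\mu)-\ell(a^*,\mu),\qquad \Delta_b=\Delta_b(\nu).
$$
Let $N_{T,a}$ be the number of plays of $a$ in the first $T$ rounds, and put
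$$
N_T=\sum_{a\ne a^*}N_{T,a},\qquad \overline{\mathcal R}_T=\sum_aN_{T,a}\Delta_a .
$$
The symbols $\mathbb P_\nu$ and $\mathbb E_\nu$ refer to i.i.d. outcomes from $\nu$. By Hoeffding's inequality, the probability that $a^*$ is not the best action in hindsight is exponentially small in $T$. Hence
$$
\mathbb E_\nu\mathcal R_T=\mathbb E_\nu\overline{\mathcal R}_T+o(1). \tag{1}
$$
Observability and Pinsker's inequality give a constant $c_0$ such that, for all $\mu$ and $b$,
$$
(\Delta_b(\mu)-\Delta_b)^2\le c_0\sum_a\mathrm{KL}(\nu^a\|\mu^a). \tag{2}
$$

### 2.1 Attacks and Their Visibility

Let $\mathcal P=\{\mu:\mu^{a^*}=\nu^{a^*}\}$ be the set of distributions that cannot be told from $\nu$ by playing $a^*$.

**Definition 1.** A *path* is a measurable map $u\mapsto\mu_u$ from $(0,1]$ to $\mathcal P$. It is an *attack* if $\int_0^1\Delta_b(\mu_u)\,du<0$ for some $b$, and we then call it an attack for $b$. Its *visibility* to action $a$ is
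$$
I_a(\mu)=\int_0^1\mathrm{KL}(\nu^a\|\mu_u^a)\,\frac{du}{u}.
$$
With the convention $0\cdot\infty=0$, define
$$
C(\nu)=\inf\Big\{\sum_{a\ne a^*}\alpha_a\Delta_a\;:\;\alpha\ge0,\ \ \sum_{a\ne a^*}\alpha_aI_a(\mu)\ge1\text{ for every attack }\mu\Big\}. \tag{3}
$$

The Graves–Lai constant $C^{\rm gl}(\nu)$ is given by the same program with $\mathrm{KL}(\nu^a\|\mu^a)$ in place of $I_a(\mu)$, where $\mu$ ranges over the distributions in $\mathcal P$ under which $a^*$ is suboptimal.

Call $b$ a *rival* of $a$ if $\ell(b,z)<\ell(a,z)$ for some outcome $z$. We call $\nu$ *nondegenerate* if it has full support and a unique optimal action, and $\min_{\mu\in\mathcal P}\Delta_b(\mu)\ne0$ for every rival $b$ of $a^*$. Only the upper bound needs the last condition.

It suffices to consider simple attacks. A *staircase* for $b$, with $m$ steps of width $h$, is a path that equals a distribution of full support on each interval $(e^{-ih},e^{-(i-1)h}]$ for $i=1,\dots,m$, equals $\nu$ on $(0,e^{-mh}]$, and satisfies
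$$
e^{-mh}+\int_{e^{-mh}}^1\Delta_b(\mu_u)\,du=-3\varepsilon_0\quad\text{for some }\varepsilon_0>0. \tag{4}
$$
Every staircase is an attack with finite visibilities. The next lemma is proved in Appendix A.

**Lemma 2 (Basic Properties).**

1. For every attack $\mu$ for $b$ and every $h>0$, there is a staircase $\mu'$ for $b$ with $I_a(\mu')\le e^hI_a(\mu)$ for all $a$.
2. We have $C(\nu)\le C^{\rm gl}(\nu)<\infty$, and $C(\nu)>0$ if and only if an attack exists.
3. If distinct actions have distinct loss functions, then Lebesgue-almost every $\nu$ is nondegenerate.

We also need the fact that Nature can preserve regret once it has been incurred. The proof is in Appendix B.

**Lemma 3 (Stopping).** Fix a strategy for Learner, and let Nature choose a stopping time $\tau\le T$. Then
$$
\mathbb E\,\mathcal R_\tau\le\sup\mathbb E\,\mathcal R_T,\qquad
\mathbb P(\mathcal R_\tau>y+2\sqrt T)\le2\sup\mathbb P(\mathcal R_T>y),
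$$
where the suprema are over Nature's strategies.

### 2.2 A Disguised Adversary

Fix a staircase $\mu$ with parameters $b,h,m,\varepsilon_0$, and put $t_j=\lfloor e^{jh}\rfloor$ and $\bar q=\min_z\nu(z)$. For $j\ge m$, *window* $j$ consists of the rounds $t_{j-m}<t\le t_j$.

Windows whose indices agree modulo $m$ are disjoint. For each residue $r$ we define a strategy, *Nature $r$*, that acts in the windows $j\equiv r$ and draws from $\nu$ in all other rounds.

At the start of window $j$, Nature sets $q=\bar q$ and secretly switches the attack on with probability $q$. In round $t$ of the window, writing $\tilde\mu_t=\mu_{te^{-jh}}$, it proceeds as follows.

1. If the attack is on, draw $z_t$ from $\tilde\mu_t$. Otherwise draw it from $(\nu-q\tilde\mu_t)/(1-q)$, which is a distribution because $q\le\bar q$.
2. Compute $q'=q\,\tilde\mu_t^{a_t}(\sigma_t)/\nu^{a_t}(\sigma_t)$. If $q'>\bar q$ and the attack is on, switch it off with probability $1-\bar q/q'$.
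3. Replace $q$ by $\min\{q',\bar q\}$.

Let $O_j$ be the event that the attack is still on at the end of window $j$, and let $q_j$ be the final value of $q$. Learner's *view* consists of her random choices, actions and signals. Since $q_j$ is a function of the view, it is also defined, for all $j$ at once, on i.i.d. data.

**Lemma 4 (Disguise).** Against Nature $r$, the following hold.

1. Given the view so far and Nature's behaviour in earlier windows, the attack is on with probability $q$. The view has the same distribution as under $\mathbb P_\nu$, and $\mathbb E[H_T-L_{T,a^*}]\ge0$ for all $T$.
2. For $j\equiv r$, the probability that $O_j$ occurs while $L_{t_j,a^*}-L_{t_j,b}<2\varepsilon_0t_j$ is $O(e^{-ct_j})$ for some $c>0$.

**Proof.** The claim about $q$ holds at the start of a window. Suppose it holds before round $t$. Then $z_t$ has conditional distribution
$$
q\tilde\mu_t+(1-q)\frac{\nu-q\tilde\mu_t}{1-q}=\nu .
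$$
Given the view, $a_t$ is independent of $z_t$ and of the state of the attack. Hence $\sigma_t$ has distribution $\nu^{a_t}$, and $\ell(a_t,z_t)-\ell(a^*,z_t)$ has conditional mean $\Delta_{a_t}\ge0$. By Bayes' rule, the posterior probability that the attack is on is $q'$, and step 2 reduces it to $\min\{q',\bar q\}$. The first item follows by induction.

On $O_j$, every outcome in window $j$ is drawn from $\tilde\mu_t$. The conditional means of $\ell(b,z_t)-\ell(a^*,z_t)$, given the entire past and Nature's state, then sum over the window to at most
$$
e^{jh}\int_{e^{-mh}}^1\Delta_b(\mu_u)\,du+m.
$$
The rounds before the window contribute at most $e^{(j-m)h}$ to $L_{t_j,b}-L_{t_j,a^*}$. By (4), these two quantities total at most $-3\varepsilon_0t_j+m$. The Azuma–Hoeffding inequality gives the second item. ∎

No test can therefore reveal that attacks are taking place. Learner's only defence is to make $q_j$ small, and she must do so on i.i.d. data too.

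Call $j$ *quiet* if $N_{t_j}\le\varepsilon_0t_j$, and let $p_j=q_j\mathbf 1\{j\text{ is quiet}\}$. Put $\kappa=1-\beta$ for (E) and $\kappa=\gamma/\beta$ for (P), so that $F(T)=\frac\kappa2\ln^2T$ in both cases.

**Lemma 5.** If Learner satisfies (H), then $\sum_jp_j<\infty$ holds $\mathbb P_\nu$-almost surely. If she satisfies (E) or (P), then $\sum_jp_jt_j^\kappa/j^2<\infty$ holds $\mathbb P_\nu$-almost surely.

**Proof.** It suffices to treat one residue class $r$. The claims concern only the view, so by Lemma 4 we may prove them against Nature $r$. Since $\mathcal R_t\ge L_{t,a^*}-L_{t,b}-N_t$, we have
$$
O_j\text{ occurs and }j\text{ is quiet}\quad\Longrightarrow\quad\mathcal R_{t_j}\ge\varepsilon_0t_j, \tag{5}
$$
except on an event of probability $O(e^{-ct_j})$.

Given the view up to $t_j$ and the earlier windows, the premise of (5) has probability $p_j$. By Lévy's conditional Borel–Cantelli lemma, it occurs infinitely often almost surely on the event $\sum_{j\equiv r}p_j=\infty$. The exceptional events occur only finitely often. Under (H), the sum must therefore be finite almost surely.

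Under (E), use $\mathcal R_t\ge(H_t-L_{t,a^*})+(L_{t,a^*}-L_{t,b})^+$. Lemma 4 gives
$$
\mathbb E\,\mathcal R_{t_j}\ge2\varepsilon_0t_j\big(\mathbb Eq_j-O(e^{-ct_j})\big),
$$
so $\mathbb Ep_j=O(t_j^{-\kappa})$.

Under (P) with constant $c_1$, take $T=\lfloor(\varepsilon_0t_j/(c_1+3))^{1/\beta}\rfloor$. For large $j$ we have $T\ge t_j$ and $c_1T^\beta+2\sqrt T<\varepsilon_0t_j$. Lemma 3 yields $\mathbb P(\mathcal R_{t_j}\ge\varepsilon_0t_j)=O(T^{-\gamma})$, so (5) again gives $\mathbb Ep_j=O(t_j^{-\kappa})$.

In both cases the stated series has finite expectation. ∎

The next lemma bounds how fast exploration can reduce the posteriors.

**Lemma 6.** For every $\varepsilon>0$, $\mathbb P_\nu$-almost surely,
$$
h\sum_{j=m}^J\ln\frac1{q_j}\le\sum_{a\ne a^*}N_{t_J,a}\big(I_a(\mu)+\varepsilon\big)+O(J).
$$

**Proof.** In window $j$, let $\xi_t=\ln\big(\nu^{a_t}(\sigma_t)/\tilde\mu_t^{a_t}(\sigma_t)\big)$. By full support, $|\xi_t|\le B$ for a constant $B$. Also $\xi_t=0$ when $a_t=a^*$. Given the past and $a_t$, the mean of $\xi_t$ is $k_t=\mathrm{KL}(\nu^{a_t}\|\tilde\mu_t^{a_t})\ge0$.

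Let $M_t$ be the sum of the terms $\xi_s-k_s$ since the start of the window. Let $n_t$ count the plays other than $a^*$ over the same period.

The quantity $y=\ln(\bar q/q)$ starts at zero and is updated to $\max\{0,y+\xi_t\}$. Its final value is thus the sum of the $\xi_t$ over some final segment of the window. Consequently
$$
\ln\frac{\bar q}{q_j}\le\sum_tk_t+2\max_t|M_t|\le\sum_tk_t+2\varepsilon'n_{t_j}+2W_j, \tag{6}
$$
where $\varepsilon'=\varepsilon/(2mh)$ and $W_j=\max_t(|M_t|-\varepsilon'n_t)\ge0$. The maxima include the start of the window.

For $\theta=2\varepsilon'/B^2$, Hoeffding's lemma shows that both processes $\exp(\theta(\pm M_t-\varepsilon'n_t))$ are supermartingales. By Ville's inequality, $W_j\ge w$ has probability at most $2e^{-\theta w}$, given the history before the window. The strong law for martingales, applied to each residue class, now gives $\sum_{j\le J}W_j=O(J)$ almost surely.

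Finally, sum (6) over $j$. Each round lies in at most $m$ windows and meets each step of the staircase at most once. A play of $a\ne a^*$ therefore contributes at most $I_a(\mu)/h$ to the sum of the $k_t$, and at most $m$ to the sum of the $n_{t_j}$. ∎

**Theorem 7 (Lower Bound).** Let Learner satisfy (H), (E) or (P), with corresponding rate $F$. For every $\nu$ with full support and a unique optimal action,
$$
\liminf_{T\to\infty}\frac{\overline{\mathcal R}_T}{F(T)}\ge C(\nu)\quad\mathbb P_\nu\text{-almost surely},\qquad
\liminf_{T\to\infty}\frac{\mathbb E_\nu\mathcal R_T}{F(T)}\ge C(\nu).
$$

**Proof.** Choose countably many staircases whose visibility vectors are dense among those of all staircases. We work on the probability-one event where Lemmas 5 and 6 hold for all of them and for all rational $\varepsilon$.

If the first lower limit is infinite, there is nothing to prove. Otherwise take a subsequence that attains it and along which $N_{T,a}/F(T)\to\alpha_a$ for each $a\ne a^*$. We show that $\alpha$ is feasible in (3).

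Fix one of the chosen staircases and let $J=\lfloor(\ln T)/h\rfloor$. Along the subsequence $N_T=O(\ln^2T)$. The set $Q$ of quiet indices in $\{m,\dots,J\}$ therefore omits only $O(\ln J)$ of them.

Under (H), Jensen's inequality and Lemma 5 give
$$
\sum_{j\in Q}\ln\frac1{q_j}\ge|Q|\ln\frac{|Q|}{\sum_jp_j}=(1-o(1))J\ln J.
$$
Under (E) or (P), Lemma 5 gives $q_j=O(j^2t_j^{-\kappa})$ for quiet $j$, so the same sum is at least $(1-o(1))\kappa hJ^2/2$. The omitted terms are nonnegative. In all cases, then,
$$
h\sum_{j=m}^J\ln\frac1{q_j}\ge(1-o(1))F(T).
$$

Since $J=o(F(T))$, Lemma 6 implies $\sum_a\alpha_a(I_a(\mu)+\varepsilon)\ge1$. Let $\varepsilon\to0$. The constraint extends to all staircases by density, and to all attacks by Lemma 2 with $h\to0$. Hence $\sum_a\alpha_a\Delta_a\ge C(\nu)$.

The bound in expectation follows from Fatou's lemma and (1). ∎

## 3. Audit the Leader

We now construct a strategy that meets the lower bound. Suppose the leader is known to be ahead of all its rivals by $n$. Then Learner can follow it for $n/2$ rounds without looking and still keep half the lead. We think of $n$ as her *credit*. We first show how to multiply the credit at the lowest possible cost, and then chain such steps together.

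### 3.1 Following the Leader on Credit

**Definition 8 (Plans).** A *plan* consists of the following.

- A leader $a^\circ$, a dyadic rational $\eta\in(0,1)$, and a number of blocks $J$. We put $\tau_0=0$, and $\tau_j=\frac12(1+\eta)^{j-1}$ and $d_j=\tau_j-\tau_{j-1}$ for $j\ge1$.
- An integer $G\ge1$ with $2^G\le\eta\tau_J$.
- For each block $i$, action $a$ and signal $\sigma$, a rational rate $x_{i,a}\ge0$ and an interval $[y^-_{i,a,\sigma},y^+_{i,a,\sigma}]$ with rational endpoints and $y^+_{i,a,\sigma}\ge0$.

A *run* of the plan has a *stake* $n$ and a *confidence* $\lambda>0$. Block $i$ lasts $nd_i$ rounds. In each of them, using fresh randomness, Learner *probes* action $a$ with probability $\lambda x_{i,a}/(nd_i)$, which means that she plays it and records the signal. With the remaining probability she plays $a^\circ$ and records nothing. The stake will be chosen so that the lengths are integers and the probabilities sum to at most one.

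Let $Y_{i,a,\sigma}$ count the probes of $a$ in block $i$ that returned $\sigma$. The run *fails* and stops as soon as a count exceeds $\lambda y^+_{i,a,\sigma}$, or when a block ends with one of its counts below $\lambda y^-_{i,a,\sigma}$. A block that ends without failure *passes*. The run *succeeds* if all $J$ blocks pass.

Passing block $j$ is meant to certify that the leader has gained more than $\eta$ per round on each rival. We say that the run is *fooled* if some block $j$ passes although, for some rival $b$ of $a^\circ$,
$$
\sum_{t\le n\tau_j}\big(\ell(b,z_t)-\ell(a^\circ,z_t)\big)\le\eta n\tau_j .
$$
Here time is counted from the start of the run.

To control this event we use the Poisson divergence, defined for $y,v\ge0$ by
$$
D(y,v)=y\ln\frac yv-y+v=\sup_{g\in\mathbb R}\big(gy-v(e^g-1)\big).
$$
The second expression shows that $D$ is lower semicontinuous.

Call a sequence of distributions $(\mu_1,\dots,\mu_j)$ *bad for $b$* if
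$$
\sum_{i\le j}d_i\big(\ell(b,\mu_i)-\ell(a^\circ,\mu_i)\big)\le\eta\tau_j.
$$
The plan is *sound* if
$$
\sum_{i\le j}\sum_{a,\sigma}D\big(y_{i,a,\sigma},\,x_{i,a}\mu_i^a(\sigma)\big)>1 \tag{7}
$$
for every $j\le J$, every sequence that is bad for a rival of $a^\circ$, and all nonnegative $y_{i,a,\sigma}$ in their intervals.

**Lemma 9.** Against any Nature, and given any history, a run of a sound plan is fooled with probability at most $JKe^{-\lambda}$.

If the run is not fooled, the leader's gain on each rival is at least $-n/2$ throughout the run. If the run also succeeds, the final gain is at least $2^Gn$.

**Proof.** Fix $j$ and $b$. The pairs $(y,\mu)$ that occur in (7) form a compact convex set, which we may assume is nonempty. The function
$$
f(g;y,\mu)=\sum_{i\le j}\sum_{a,\sigma}\Big(g_{i,a,\sigma}y_{i,a,\sigma}-x_{i,a}\mu_i^a(\sigma)\big(e^{g_{i,a,\sigma}}-1\big)\Big)
$$
is continuous, affine in $(y,\mu)$ and concave in $g$. The minimax theorem (Sion, 1958) gives $\sup_g\min_{y,\mu}f=\min_{y,\mu}\sup_gf$. The minimum on the right is attained, and it exceeds one by (7). So a single $g$ has $f\ge1$ on the whole set.

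To a round $t$ of block $i$ assign the factor $e^{g_{i,a,\sigma}}$ if $a$ is probed and returns $\sigma$, and the factor 1 if there is no probe. Given the past and $z_t$, this factor has mean $1+u_t\le e^{u_t}$, where
$$
u_t=\sum_{a,\sigma}\frac{\lambda x_{i,a}}{nd_i}\,S(\sigma\mid a,z_t)\big(e^{g_{i,a,\sigma}}-1\big).
$$
The product of the factors, multiplied by $e^{-\sum_tu_t}$, is therefore a nonnegative supermartingale that starts at one.

At the end of block $j$ it equals $\exp(\lambda f(g;Y/\lambda,\hat\mu))$, where $\hat\mu_i$ is the empirical distribution of the outcomes in block $i$. If the run is fooled at $(j,b)$, this value is at least $e^\lambda$. Ville's inequality and a union bound prove the first claim.

For the remaining claims, note that block 1 has $n/2$ rounds. Block $j+1$ has $\eta n\tau_j$ rounds, and a run that is not fooled enters it only with a gain larger than that. After a success the gain exceeds $\eta n\tau_J\ge2^Gn$. ∎

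A plan *fits* $\nu$ if $a^\circ=a^*$ and each $x_{i,a}\nu^a(\sigma)$ lies in the interior of its interval. The *price* of a plan with leader $a^*$ is
$$
\pi=\frac{1}{G\ln2}\sum_{i,a,\sigma}y^+_{i,a,\sigma}\Delta_a .
$$
A run of such a plan adds at most $\lambda\pi G\ln2+1$ to $\overline{\mathcal R}$. The next lemma links plans to the lower bound.

**Lemma 10.** For every nondegenerate $\nu$ and every $\varepsilon>0$, there is a sound plan that fits $\nu$ and has price below $C(\nu)+\varepsilon$.

**Proof.** By slightly inflating a nearly optimal solution of (3), we obtain $\alpha$ and $\theta>0$ such that $\sum_a\alpha_a\Delta_a<C(\nu)+\varepsilon/2$ and $\sum_a\alpha_aI_a(\mu)\ge1+\theta$ for all attacks.

We claim that for all sufficiently small $\eta$, every path $\mu$ and every rival $b$ of $a^*$ satisfy
$$
\int_0^1\Delta_b(\mu_u)\,du\le2\eta\quad\Longrightarrow\quad\sum_a\alpha_aI_a(\mu)>1. \tag{8}
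$$
If $\min_{\mathcal P}\Delta_b>0$, no path meets the premise for small $\eta$. Otherwise the minimum is negative, by nondegeneracy. Lemma 2 then provides a staircase $\mu'$ with $\int_0^1\Delta_b(\mu'_u)\,du=-s<0$. For $w=3\eta/s<1$, the premise makes $(1-w)\mu+w\mu'$ an attack. Convexity of the visibilities gives
$$
\sum_a\alpha_aI_a(\mu)\ge1+\theta-w\sum_a\alpha_aI_a(\mu'),
$$
which exceeds one for small $\eta$. This proves (8).

Fix such a dyadic $\eta$, let $h=\ln(1+\eta)$, and take $a^\circ=a^*$. Choose the other parameters in the following order.

1. Let $x_{1,a}=A$ for all $a$, where $A>c_0/\eta^2$ is an integer.
2. For $i\ge2$ and $a\ne a^*$, let $x_{i,a}=x_a$, where the $x_a\ge h\alpha_a$ are rational and $\sum_ax_a\Delta_a<h(C(\nu)+\varepsilon/2)$.
3. Let $G=\lfloor\log_2(\eta\tau_J)\rfloor$, so that $G\ln2=Jh-O(1)$. Take $J$ large enough that $G\ge1$ and
$$
\frac1{G\ln2}\sum_{i,a}x_{i,a}\Delta_a<C(\nu)+\varepsilon. \tag{9}
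$$
4. For $i\ge2$, let $x_{i,a^*}=A'$ for an integer $A'$ chosen below. This does not affect (9).

We first verify (7) at the point $y_{i,a,\sigma}=x_{i,a}\nu^a(\sigma)$. There its left-hand side equals
$$
\sum_{i\le j}\sum_ax_{i,a}\mathrm{KL}(\nu^a\|\mu_i^a). \tag{10}
$$
Take a sequence that is bad for a rival $b$. If the terms with $i=1$ sum to more than one, so does (10). If $\mu_i\notin\mathcal P$ for some $i\ge2$, then (10) exceeds one for large $A'$.

In the remaining case, (2) gives $\Delta_b(\mu_1)\ge\Delta_b-\eta$. Consider the path that equals $\nu$ on $(0,\tau_1/\tau_j]$ and $\mu_i$ on $(\tau_{i-1}/\tau_j,\tau_i/\tau_j]$ for $2\le i\le j$. It meets the premise of (8), and its visibility to $a$ is $h\sum_{i=2}^j\mathrm{KL}(\nu^a\|\mu_i^a)$. So (10) again exceeds one.

For each $(j,b)$, the sets on which (10) exceeds one are open, increase with $A'$, and cover the compact set of bad sequences. Hence one value of $A'$ works for all bad sequences.

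By lower semicontinuity and compactness, (7) remains true for all nonnegative $y$ near the chosen point. Take rational intervals that contain this point in their interiors. If they are narrow enough, the plan is sound, and by (9) its price is below $C(\nu)+\varepsilon$. ∎

### 3.2 The Strategy

The strategy *Audit the Leader* (ATL) has two inputs. One is an arbitrary hedging strategy. The other is a nondecreasing *caution function* $\varphi:[1,\infty)\to[0,\infty)$ with $\varphi(x^2)\le2\varphi(x)$. This condition implies
$$
\varphi(T)=O(\ln T)\qquad\text{and}\qquad\varphi(T)\ln T\le4\int_1^T\varphi(x)\frac{dx}x. \tag{11}
$$

There are countably many sound plans, and we fix an enumeration of them. The *size* of a plan is the maximum of its index, $J$, $\tau_J$, $\max_i1/d_i$, $\sum x_{i,a}$, $\sum y^+_{i,a,\sigma}$, and the least common denominator of the $\tau_j$. With $\bar k=k+3$, put
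$$
s_k=\lceil\ln\ln\bar k\rceil,\qquad\psi_k=\ln\big(Ks_k\bar k\ln^2\bar k\big).
$$

> **Audit the Leader.** Start with credit $n=1$. In epoch $k=1,2,\dots$:
>
> 1. *Hedge.* While fewer than $2^{k/2}$ rounds have been played in total, follow the hedging strategy. It resumes where it left off and sees only its own rounds.
> 2. *Survey.* Play every action $\lceil\sqrt{\ln\bar k}\,\rceil$ times. Let $\hat\nu^a$ be the empirical signal distribution of $a$ over all surveys so far. Estimate the loss differences and prices by substituting these into the linear functions given by observability.
> 3. *Choose.* A plan is eligible if its size is at most $s_k$, its leader is estimated to be optimal, and each of its intervals contains $x_{i,a}\hat\nu^a(\sigma)\pm2/s_k$. Choose an eligible plan of least estimated price. If there is none, end the epoch.
> 4. *Top up.* If the leader differs from that of the previous run, reset $n$ to 1. Then double $n$ for as long as $n<s_k^2(\varphi(n)+\psi_k)$.
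> 5. *Run.* Run the plan with stake $n$ and confidence $\lambda=\varphi(n)+\psi_k$. Multiply $n$ by $2^G$ on success, and halve it on failure.

Every stake is a power of two and is at least $s_k^2\lambda$, where $\lambda>1$. The block lengths and probe probabilities are therefore legitimate.

By (11), a top-up in epoch $k$ ends at a value $O(k)$. After a success, the credit is at most the length of the run. Hence, during epoch $k$,
$$
1\le n\le\max\{\text{number of rounds played},\,O(k)\}. \tag{12}
$$

We analyse the worst case first. Let $\mathcal R_T^{\rm hdg}$ be the regret of the hedging strategy on its own rounds among the first $T$.

**Lemma 11 (Arbitrary Data).** There is a constant $c$, depending only on the game and $\varphi$, with the following property. Against every Nature there is an almost surely finite random variable $X\ge0$ such that $\mathbb P(X\ge x)\le e^{-\varphi(x)}$ for all $x\ge1$, and
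$$
\mathcal R_T\le\mathcal R^{\rm hdg}_T+\min\{T,\;c(1+X)\ln^3T\}\qquad\text{for all }T\ge2 .
$$

**Proof.** Let $X$ be the supremum of the stakes of the fooled runs, or zero if there are none. By Lemma 9, the expected number of fooled runs with stake at least $x$ is at most
$$
\sum_kKs_ke^{-\varphi(x)-\psi_k}=e^{-\varphi(x)}\sum_k\frac1{\bar k\ln^2\bar k}\le e^{-\varphi(x)}.
$$
This proves the tail bound. Taking $x=1$ shows that only finitely many runs are fooled, so $X$ is finite.

Fix an action $b$. The hedging rounds contribute at most $\mathcal R_T^{\rm hdg}$ to $H_T-L_{T,b}$, and the other rounds trivially contribute at most $T$.

Only epochs $k\le2\log_2T$ get past step 1 by round $T$. By (11) and (12), their confidences are $O(\ln T)$. A run makes at most $\lambda s_k+1$ probes, so surveys and probes occupy $O(\ln^3T)$ rounds in all. At this cost we may ignore the surveys and pretend that the leader is played throughout each run.

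Consider a maximal sequence of consecutive runs with the same leader. If $b$ is not a rival of that leader, its gain on $b$ is nonnegative. Otherwise consider a run that changes the credit from $n$ to $n'$, where we put $n'=n/2$ for a run cut off at time $T$.

If the run is not fooled, Lemma 9 shows that the leader gains at least $n'-n$ on $b$. If it is fooled, the gain is at least $n'-n-2s_kX$, because both $n'$ and the length of the run are at most $s_kn$.

The terms $n'-n$ telescope, apart from the first stake and the top-ups, each of which is $O(k)$. Over all runs, the leaders therefore lose at most $O(\ln^2T)+2X\sum_{k\le2\log_2T}s_k$ to $b$. ∎

For example, take $\varphi\equiv\ln(1/\delta)$. Then with probability at least $1-\delta$, the regret of ATL exceeds that of the hedging strategy by only $O(\ln^3T)$, for all $T$ at once.

**Lemma 12 (I.I.D. Data).** Let $F_\varphi(T)=\int_1^T\varphi(x)\frac{dx}x+\ln T\ln\ln T$. For every nondegenerate $\nu$, ATL satisfies
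$$
\limsup_{T\to\infty}\frac{\overline{\mathcal R}_T}{F_\varphi(T)}\le C(\nu)\quad\mathbb P_\nu\text{-almost surely},\qquad
\limsup_{T\to\infty}\frac{\mathbb E_\nu\mathcal R_T}{F_\varphi(T)}\le C(\nu).
$$

**Proof.** Fix $\varepsilon>0$ and a plan as in Lemma 10.

*Accurate epochs.* Call epoch $k$ *accurate* if $|\hat\nu^a(\sigma)-\nu^a(\sigma)|\le s_k^{-2}$ for all $a$ and $\sigma$. The estimates use $\Omega(k\sqrt{\ln k})$ independent samples per action. By Hoeffding's inequality, for large $k$, epoch $k$ is inaccurate with probability at most $\exp(-k(\ln k)^{1/3})$.

Consider an accurate epoch with $k$ large. The estimated optimal action is $a^*$, and our fixed plan is eligible. For every eligible plan, the price is estimated to within $O(1/s_k)$ and each $x_{i,a}\nu^a(\sigma)$ to within $1/s_k$. The chosen plan therefore has price at most $C(\nu)+2\varepsilon$, and its intervals contain $x_{i,a}\nu^a(\sigma)\pm1/s_k$.

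If all blocks were played out, each count would be binomial with mean $\lambda x_{i,a}\nu^a(\sigma)\le\lambda s_k$. By Bernstein's inequality, it deviates from its mean by more than $\lambda/s_k$ with probability at most $2\exp(-\lambda/(3s_k^3))$. There are $O(s_k)$ counts, and $\lambda\ge\ln k$. So for large $k$, the run fails with conditional probability at most $\exp(-\sqrt{\ln k})$.

*The initial period.* Put $r_k=k/s_k^2$. Call $k$ *typical* if all epochs from $r_k$ onwards are accurate, and at most $r_k$ of the epochs in $[r_k,k]$ fail. For large $k$, the probability that $k$ is not typical is at most
$$
\sum_{i\ge r_k}e^{-i(\ln i)^{1/3}}+2^ke^{-r_k\sqrt{\ln r_k}}\le e^{-k(\ln k)^{1/4}}. \tag{13}
$$
Let $k_0$ be the least integer above a sufficiently large constant such that every $k\ge k_0$ is typical.

A run in epoch $k$ lasts at most $s_k$ times its stake, and multiplies the credit by at most $s_k$. The first $k$ epochs therefore last at most a deterministic number $U_k=\exp(O(ks_k))$ of rounds. Together with (13), this gives $\mathbb E_\nu U_{k_0}<\infty$.

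For $k\ge k_0$, all epochs in $[r_k,k]$ have leader $a^*$. The credit after epoch $k$ is thus at least $2^{k-3r_k}\ge2^{(k+1)/2}$. By (12), at least that many rounds have been played. Hence no epoch after $k_0$ contains a hedging round or a reset.

*The remaining cost.* Let round $T$ belong to epoch $k$. If $k\le k_0$, then $\overline{\mathcal R}_T\le U_{k_0}$. Otherwise $k\le2\log_2T$. For large $T$, the credit is at most $T$, and every confidence is at most $\Lambda=\varphi(T)+\psi$, where
$$
\psi=\psi_{\lfloor2\log_2T\rfloor}=(1+o(1))\ln\ln T.
$$
By (11), $\Lambda\ln T=O(F_\varphi(T))$.

The surveys cost $O(\ln T\sqrt{\ln\ln T})$. At most $2r_k+1$ runs have failed or are unfinished, and each costs at most $\Lambda s_k+1$. Both contributions are $o(F_\varphi(T))$, uniformly in $k\le2\log_2T$.

For the successful runs after epoch $k_0$, use the potential
$$
\Psi(n)=\int_1^n(\varphi(x)+\psi)\frac{dx}x.
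$$
A success raises it by at least $\lambda G\ln2$. A failure lowers it by at most $\Lambda\ln2$, and a top-up does not lower it. Hence
$$
\sum_{\text{successes}}\lambda G\ln2\le\Psi(T)+2r_k\Lambda\ln2=(1+o(1))F_\varphi(T).
$$
Each of these runs costs at most $(C(\nu)+2\varepsilon)\lambda G\ln2+1$. Altogether,
$$
\overline{\mathcal R}_T\le U_{k_0}+\big(C(\nu)+2\varepsilon+o(1)\big)F_\varphi(T),
$$
where the $o(1)$ term is deterministic. Since $U_{k_0}$ is integrable and $\varepsilon$ is arbitrary, both claims follow, using (1). ∎

Theorem 7 and Lemmas 11 and 12 now fit together.

**Theorem 13 (Main Theorem).** Fix an observable finite game and one of the guarantees (H), (E) and (P), with corresponding rate $F$.

1. Every strategy with this guarantee has $\mathbb E_\nu\mathcal R_T\ge(C(\nu)-o(1))F(T)$, for every $\nu$ with full support and a unique optimal action.
2. If any strategy has the guarantee, then there is one that has it and also satisfies
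$$
\lim_{T\to\infty}\frac{\mathbb E_\nu\mathcal R_T}{F(T)}=C(\nu)
$$
for every nondegenerate $\nu$.

Both statements also hold $\mathbb P_\nu$-almost surely with $\overline{\mathcal R}_T$ in place of $\mathbb E_\nu\mathcal R_T$.

**Proof.** The first statement is Theorem 7. For the second, run ATL with a hedging strategy that has the guarantee. Take $\varphi=0$ for (H), and $\varphi(x)=\kappa\ln x+\sqrt{\ln x}$ for (E) and (P). Then $F_\varphi(T)/F(T)\to1$. By Lemma 12 and Theorem 7, it only remains to show that ATL inherits the guarantee.

From the point of view of the hedging strategy, Nature and the rest of ATL together form another Nature. It simulates the intervening rounds privately, and continues arbitrarily if no further hedging round occurs. For this Nature, the number of hedging rounds among the first $T$ is a stopping time bounded by $T$.

For (H), it follows that $\limsup_T\mathcal R^{\rm hdg}_T/T\le0$ almost surely. The overhead in Lemma 11 is $o(T)$ because $X$ is finite.

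For (E), Lemma 3 gives $\mathbb E\mathcal R_T^{\rm hdg}\le O(T^\beta)$. For large $T$, the expected overhead is at most
$$
c\ln^3T\,\Big(2+\int_1^Tx^{\beta-1}e^{-\sqrt{\ln x}}\,dx\Big)=o(T^\beta).
$$

For (P) with constant $c_1$, Lemma 3 gives $\mathbb P(\mathcal R_T^{\rm hdg}>(c_1+2)T^\beta)=O(T^{-\gamma})$. For large $T$, the overhead exceeds $T^\beta$ only if $X\ge x_T=T^\beta/(2c\ln^3T)$. This has probability at most $x_T^{-\gamma/\beta}e^{-\sqrt{\ln x_T}}=o(T^{-\gamma})$. ∎

## 4. Examples

With full information, $\mathcal P=\{\nu\}$. No attack exists, so $C(\nu)=0$, in agreement with the bounded regret of FlipFlop.

For Bernoulli bandits, the outcomes are the vectors in $\{0,1\}^K$, and both the loss and the signal of action $a$ equal $z_a$. Here (H) is attainable, and so is (E) with $\beta=\frac12$ (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Chapter 3, with the doubling trick). Write $\mathrm{kl}$ for the divergence between Bernoulli distributions, and for $0<p^*<p<1$ let
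$$
V(p,p^*)=\inf\Big\{\int_0^1\mathrm{kl}(p,f(u))\frac{du}u\;:\;f:(0,1]\to[0,1],\ \int_0^1f(u)\,du<p^*\Big\}.
$$

**Corollary 14.** Consider independent Bernoulli arms with mean losses $p_a\in(0,1)$ and a unique smallest mean $p^*$. Then $\nu$ is nondegenerate and
$$
C(\nu)=\sum_{a\ne a^*}\frac{p_a-p^*}{V(p_a,p^*)}>0 .
$$
In particular, a strategy with expected regret $o(\ln T\ln\ln T)$ on even one such instance is not Hannan consistent. Moreover, for fixed $p$,
$$
\frac{V(p,p^*)}{\mathrm{kl}(p,p^*)}\to2\quad\text{as }p^*\uparrow p,\qquad\quad
\frac{V(p,p^*)}{\mathrm{kl}(p,p^*)}\to\infty\quad\text{as }p^*\downarrow0 .
$$

**Proof.** For $b\ne a^*$ we have $\min_{\mathcal P}\Delta_b=-p^*<0$. So $\nu$ is nondegenerate and attacks exist. An attack for $b$ needs only that the mean of arm $b$ average less than $p^*$, and it can leave the other arms unchanged. The constraints in (3) therefore reduce to $\alpha_bV(p_b,p^*)\ge1$ for each $b$. This gives the formula, and Theorem 7 gives the claim about Hannan consistency.

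For the first limit, put $\Delta=p-p^*$ and $v=p(1-p)$, so that $\mathrm{kl}(p,p-x)\sim x^2/(2v)$ as $x\to0$. Taking $f(u)=p-2\Delta'u$ with $\Delta'\downarrow\Delta$ gives $V\le(1+o(1))\Delta^2/v$.

Conversely, the convex conjugate $\chi(s)=\sup_f\{s(p-f)-\mathrm{kl}(p,f)\}$ satisfies $\chi(s)\sim vs^2/2$ as $s\to0$. For every admissible $f$ and $\theta=2\Delta/v$,
$$
\int_0^1\mathrm{kl}(p,f(u))\frac{du}u\ge\theta\Delta-\int_0^1\chi(\theta u)\frac{du}u=(1-o(1))\frac{\Delta^2}v .
$$

For the second limit, use $\mathrm{kl}(p,f)\ge p\ln(1/f)-\ln2$ and $\ln(1/f)\ge\ln(u/p^*)-fu/p^*$. Integrating against $du/u$ over $[p^*,1]$ gives $V\ge(\frac p2-o(1))\ln^2(1/p^*)$, whereas $\mathrm{kl}(p,p^*)\sim p\ln(1/p^*)$. ∎

For means near $\frac12$, a suboptimal arm with a small gap $\Delta$ thus costs about $\ln T\ln\ln T/(4\Delta)$ under Hannan consistency. Under expected regret $O(\sqrt T)$ it costs about $\ln^2T/(16\Delta)$. The last limit shows that the Lai–Robbins constant does not describe these costs even up to a universal factor.

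## 5. Discussion and Conclusion

We have determined the first-order cost, on i.i.d. data, of three worst-case guarantees on the actual regret. The cost is a product of two factors. The game and the distribution enter through $C(\nu)$, and the guarantee enters through $F(T)$.

### 5.1 Limitations and Open Questions

The results on i.i.d. data are asymptotic. ATL searches through a slowly growing list of plans and is not meant for practical use. It would be valuable to reach $C(\nu)$ with an efficient strategy and good finite-time bounds. When $C(\nu)=0$ we prove only regret $o(F(T))$, and degenerate distributions are not covered by the upper bound.

The lower bound uses a Nature that reacts to past play, as the usual definition of Hannan consistency allows. We leave open the price of almost sure consistency on sequences that are fixed in advance.

### 5.2 The Big Picture

Under the disguised adversary, every strategy has exactly the same pseudo-regret as on i.i.d. data, while its actual regret may be linear infinitely often. A bound on the pseudo-regret therefore cannot replace the guarantee that FlipFlop provides with full information.

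The principle behind FlipFlop does extend to partial feedback. On easy data, Learner can follow the leader in all but polylogarithmically many rounds. But she must keep checking the leader, and whenever an attack exists, a bounded number of checks per doubling of time is not enough.

## Appendix A. Proof of Lemma 2

For the first item, replace $\mu_u$ by $(1-\theta)\mu_u+\theta\nu$. For small $\theta>0$ this is still an attack for $b$. It has full support, and by convexity its visibilities are no larger.

Next choose $m$ so large that the left-hand side of (4) is negative. Replace the path by $\nu$ on $(0,e^{-mh}]$, and by its Lebesgue average $\bar\mu_i$ on each step $E_i=(e^{-ih},e^{-(i-1)h}]$. This preserves (4). By Jensen's inequality,
$$
h\,\mathrm{KL}(\nu^a\|\bar\mu_i^a)\le\frac h{|E_i|}\int_{E_i}\mathrm{KL}(\nu^a\|\mu_u^a)\,du\le\frac h{1-e^{-h}}\int_{E_i}\mathrm{KL}(\nu^a\|\mu_u^a)\frac{du}u .
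$$
Now sum over $i$ and use $h/(1-e^{-h})\le e^h$.

For the second item, the average $\bar\mu=\int_0^1\mu_u\,du$ of an attack lies in $\mathcal P$ and makes $a^*$ suboptimal. Jensen's inequality gives $I_a(\mu)\ge\mathrm{KL}(\nu^a\|\bar\mu^a)$, so $C(\nu)\le C^{\rm gl}(\nu)$. By (2), a large constant vector $\alpha$ is feasible for $C^{\rm gl}(\nu)$.

If there is no attack, $\alpha=0$ is feasible in (3). If there is one, then there is one with finite visibilities, and it excludes a neighbourhood of $\alpha=0$.

For the third item, lack of full support and ties between actions are confined to finitely many hyperplanes. Fix an action $a$ and a rival $b$. The function
$$
g(\nu)=\min\{\ell(b,\mu)-\ell(a,\mu):\mu^a=\nu^a\}
$$
is convex on the simplex and is negative at some point mass. Every zero of $g$ is therefore a limit of points of the convex set $\{g<0\}$, and so lies on its boundary. The boundary of a convex set has Lebesgue measure zero. ∎

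## Appendix B. Proof of Lemma 3

After time $\tau$, let Nature draw outcomes independently from the empirical distribution of $z_1,\dots,z_\tau$, or from any distribution if $\tau=0$. Let $b$ be optimal for this distribution. Then $b$ is also a best action at time $\tau$, so
$$
\mathcal R_T\ge\mathcal R_\tau+\sum_{\tau<t\le T}\big(\ell(a_t,z_t)-\ell(b,z_t)\big).
$$
The terms of the sum lie in $[-1,1]$ and have nonnegative conditional means. This proves the first inequality. By the Azuma–Hoeffding inequality, given the history up to $\tau$, the sum is below $-2\sqrt T$ with probability at most $e^{-2}<\frac12$. This proves the second. ∎
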